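# Work-Efficient Deterministic Parallel Fixpoint Computation with Black-Box Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstract interpreter spends its time solving a system of equations, and with widening the solution depends on the order of evaluation. Weak partial orders give a parallel solver that preserves the sequential result, but they do not say how fast a solver could be. This paper studies that question when the equations are black boxes and only their evaluations are counted. Each unknown has a *height*, which bounds how often it can change. We show that any fixed sequential schedule can be run in parallel with the same result and at most $1+\varepsilon$ times as many evaluations. The number of rounds is at most what every solver needs once the heights are enlarged by a factor polylogarithmic in the schedule length and the total height. We then construct, for every dependency graph, one deterministic solver that is optimal in the worst case for all numbers of processors at once, up to a constant factor in time and a polylogarithmic factor in the heights. The comparison includes randomized solvers. If all finite heights are at least a fixed power of the problem size, the solver is within a polylogarithmic factor of optimal for the same heights. Its scheduling decisions, which the model does not charge, take quasi-polynomial time.

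## 1 Introduction

Abstract interpretation [10] expresses a program analysis as a system of equations $\mathcal X_v=F_v(\mathcal X)$, one for each vertex of a dependency graph $G$. The system is solved by applying equations until nothing changes, with widening to force termination. The order of application affects both the cost and the result. The standard order is Bourdoncle's recursive strategy, which follows a weak topological order (WTO) of $G$ [7].

Kim, Venet, and Thakur [17] generalized WTOs to weak partial orders (WPOs). They obtained a parallel algorithm that always returns Bourdoncle's result, and found that its speedup varies widely with the structure of the program. Their work leaves three questions open:

(i) How fast can the equations on a given graph be solved with $p$ processors?

(ii) Must a solver repeat much work in order to use all the available parallelism?

(iii) Could a solver be much faster if its result were allowed to vary between runs?

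This paper addresses these questions in the black-box model. In one round, a solver evaluates at most $p$ right-hand sides $F_v$, on arguments of its choice. Other computation is not charged. The unknown at $v$ can change at most $h_v$ times, where $h_v$ comes from the widening operator or from the height of the lattice. The value $h_v=\infty$ is allowed, provided that every cycle contains a vertex of finite height.

Let $\mathrm{OPT}_p(G,h)$ be the least worst-case number of rounds of any randomized solver designed for this $G$, $h$, and $p$. Let $H$ be the sum of the finite heights, and let $N=|V|+H+1$. Let $D(G,h)$ be the length of a longest walk that visits each $v$ at most $h_v$ times. Every solver needs $D(G,h-1)$ rounds, however many processors it has.

The paper makes the following contributions:

- **Work-efficient parallelization (§4).** Suppose that a fixed schedule of $M$ updates performs $W$ evaluations, skipping equations whose arguments have not changed. We compute exactly its result on $p$ processors in at most
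$$(1+\varepsilon)\,W/p+D(G,Kh)$$
rounds, where $K=O(\varepsilon^{-1}\log^4(2MH/\varepsilon))$. Here $W$ is the cost on the given system, not a worst-case bound.

- **Optimality on every graph, for every $p$ (§5, §6).** For every $(G,h)$ we construct a deterministic solver whose result does not depend on $p$. For every $p$, it takes
$$O\big(\mathrm{OPT}_p(G,Kh)\big)\text{ rounds},\qquad K=O(\log^8 N).$$
If every finite height is at least $N^\delta$ for a fixed $\delta>0$, it takes at most $(\log N)^{O(1/\delta)}\,\mathrm{OPT}_p(G,h)$ rounds. Up to these factors, the answers to (ii) and (iii) are both no.

- **Comparison with WPOs (§7).** For a WTO of nesting depth $d$, the first result reproduces Bourdoncle's fixpoint, with $K$ polynomial in $d$, $\log N$, and $1/\varepsilon$. On some $n$-vertex graphs, every WPO is slower than our solver by a factor $n/\operatorname{polylog} n$.

These are results about evaluation complexity, and we report no implementation. Scheduling takes time polynomial in $M$, $H$, and $1/\varepsilon$ for the first result, and time $N^{O(\log N)}$ for the second. We do not know whether the enlargement of heights can be avoided when the heights are small.

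§2 outlines the technique, §3 defines the model, §8 discusses related work, and §9 concludes.

## 2 Overview

***Waiting.*** Consider a loop with head $z$ and body $a_1\to\dots\to a_m$, together with edges $z\to z$, $a_m\to z$, and $z\to a_i$ for all $i$. Let $h_z=m$ and $h_{a_i}=1$. The WPO for the WTO $(z\ a_1\cdots a_m)$ is a chain. If $z$ changes $m$ times, following this chain takes about $m^2$ rounds on any number of processors. Most of the waiting is needless: $a_{i+1}$ waits for $a_i$ in every iteration, although $a_i$ changes at most once. Our algorithm computes the same result in $O(m^2/p+m\log^4m)$ rounds.

***Not waiting.*** A solver could instead evaluate, in each step, every equation whose arguments have changed. Consider a path of $m$ vertices, each with an edge to each of $m$ sinks. As a change travels along the path, this solver performs about $m^2$ evaluations, where a topological order needs $2m$. A good solver must therefore decide which dependencies are worth waiting for.

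***Insured speculation.*** Our algorithm evaluates an equation early by assuming that certain earlier updates will change nothing. These updates must form a cut between the equation and all unfinished work. Each assumption has a price, which rises as more speculation relies on it. The algorithm proceeds only if it finds a cheap cut. Since $v$ changes at most $h_v$ times, the prices can be set so that they pay for all wasted evaluations.

***From waiting to a walk.*** If there is no cheap cut, there is a large flow from the unfinished work to the waiting equation. Following these flows backwards at random gives a walk in $G$ with at least one vertex for each round. The prices at $v$ sum to $h_v$, so the walk visits $v$ not much more than $h_v$ times. Such a walk is a lower bound for every solver.

***Choosing the schedule.*** It remains to find a sequential schedule that does little work and is not too long. We pack into $G$ patterns that force a solver to search for a hidden change. When no more patterns fit, the dual lengths of the packing yield a loop hierarchy of logarithmic depth. The cost of this hierarchy is close to the value of the packing.

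## 3 Mathematical Preliminaries

Let $G(V,\to)$ be a directed graph on $n$ vertices, possibly with self-loops. A strongly connected component (SCC) is always maximal, and it is *non-trivial* if it contains a cycle. Logarithms are to base 2.

A *height function* is a map $h:V\to\{1,2,\dots\}\cup\{\infty\}$ such that every cycle contains a *bounded* vertex, that is, one with $h_v<\infty$. Let $H$ be the sum of the finite heights (or $1$ if there are none), and let $N=n+H+1$. Arithmetic on $h$ is pointwise. The length of a walk is its number of vertices, counted with repetition. For $K\ge1$ we have $D(G,Kh)\le n(KH+1)$.

An *equation system* on $G$ gives each $v$ a lattice with least element $\bot$, a monotone function $F_v$ of the values of its predecessors, and an operator $U_v$. At an ordinary vertex, $U_v(a,b)=b$. At a widening point, $U_v(a,b)=a$ if $b\sqsubseteq a$, and otherwise $U_v(a,b)=a\mathbin\triangledown b\sqsupseteq a\sqcup b$. In both cases,
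$$U_v(U_v(a,b),b)=U_v(a,b).\tag{1}$$

To *update* $v$ is to set $\mathcal X_v:=U_v(\mathcal X_v,F_v(\mathcal X))$. All values start at $\bot$. A state is *stable* if no update changes it, and a stable state is a post-fixpoint. The system is a *$(G,h)$-system* if no sequence of updates changes any $v$ more than $h_v$ times.

**Definition 3.1.** A *$p$-processor solver* is a randomized algorithm that knows $G$, $h$, the lattices, and the operators $U_v$. In each round it makes at most $p$ evaluations of the functions $F_v$, at arbitrary arguments.

A solver is *admissible* if it outputs the least fixpoint with probability at least $2/3$ on every $(G,h)$-system for which updates can reach no other stable state.

$\mathrm{OPT}_p(G,h)$ is the least $T$ such that some admissible $p$-processor solver always stops within $T$ rounds. Let $\mathrm{OPT}_\infty=\min_p\mathrm{OPT}_p$. ■

Admissibility asks nothing of a solver when widening loses precision, which makes the lower bounds stronger. Our own solver always returns a stable state reachable by updates. Note that $\mathrm{OPT}_1\le p\cdot\mathrm{OPT}_p$.

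We use the following standard tail bound.

**Lemma 3.2.** *Let $X_1,X_2,\ldots\in[0,a]$ be a finite random sequence, and suppose that $\sum_i\mathbb E[X_i\mid\text{past}]\le\mu$ always holds. Then $\Pr[\sum_iX_i\ge2\mu+a\eta]\le e^{-\eta}$.*

*Proof.* Since $e^t\le1+2t$ on $[0,1]$, the process $\exp\big(\sum_i(X_i-2\mathbb E[X_i\mid\text{past}])/a\big)$ is a supermartingale. Apply Markov's inequality. □

## 4 Work-Efficient Deterministic Concurrent Algorithm

This section parallelizes an arbitrary schedule. We first describe the speculative state and the prices, and then give the algorithm and its analysis. Fix a $(G,h)$-system.

### 4.1 Schedules and Timelines

A *schedule* $\sigma$ is a word of length $M$ over $V$ in which every vertex occurs. Its positions $0,\dots,M-1$ are called *slots*, and $v(x)$ is the vertex at slot $x$. The *sequential run* updates these vertices in order. A slot *fires* if it changes the value, and is *silent* otherwise. Its *effect* is either "silent" or the new value. Its *input* is the tuple of values of the predecessors of its vertex just before the slot.

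A slot $x$ is *active* if it is the first slot of $v(x)$, or if a predecessor of $v(x)$ fired at or after the previous slot of $v(x)$ and before $x$. By (1), inactive slots are silent. Let $W$ be the number of active slots in the sequential run.

Define
$$\mathrm{In}(x)=\{o<x\mid v(o)\to v(x)\},\qquad \mathrm{In}^+(x)=\mathrm{In}(x)\cup\{o<x\mid v(o)=v(x)\}.$$
The effects of the slots in $\mathrm{In}(x)$ determine the input of $x$ and whether $x$ is active. The effects of the slots in $\mathrm{In}^+(x)$ also determine the old value at $x$. The *slot graph* has an edge from $o$ to $x$ for each $o\in\mathrm{In}^+(x)$.

The algorithm keeps a *table* of pairs $(x,\xi)$ for which it has evaluated $F_{v(x)}(\xi)$. It also marks each slot as *open* or *closed*, and only open slots may fire. Initially the table is empty, and exactly the slots of bounded vertices are closed. Table entries are never removed, and open slots stay open.

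**Definition 4.1.** The *timeline* is obtained by going through the slots in order, starting from $\bot$. Inputs and activity are computed from the earlier effects in the timeline. An inactive slot is silent. For an active slot $x$ with input $\xi$:

1. If $(x,\xi)$ is not in the table, then $x$ is *unevaluated* and silent.
2. If $(x,\xi)$ is in the table, the update would change the value, and $x$ is closed, then $x$ is *held* and silent.
3. Otherwise the update is applied.

Unevaluated and held slots are called *pending*. A *cover* of a set $T$ of slots is a set of closed slots that meets every slot-graph path from a pending slot to a slot of $T$. Paths consisting of one slot are included. ■

The next lemma shows that a cover contains all the assumptions on which $T$ relies.

**Lemma 4.2.** *Let $C$ be a cover of $T$. If no slot of $C$ fires in the sequential run, then each slot of $T$ has the same effect in the timeline as in the sequential run.*

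*Proof.* Let $P$ be the set of slots that have a path to $T$ disjoint from $C$. No slot of $P$ is pending. Moreover, $T\subseteq P\cup C$, and $\mathrm{In}^+(o)\subseteq P\cup C$ for each $o\in P$.

The slots of $C$ are silent in both executions. By induction on the order of slots, each $o\in P$ has the same activity, input, and old value in both. Since it is not pending, it has the same effect. □

### 4.2 Prices

Let $r=\lceil\log 2M\rceil$. A *market* gives each slot $o$ of a bounded vertex $v$ a *load* $s_o$, initially $r$, and a *price*
$$q_o=h_v\,\frac{s_o^{\,r}}{Z_v},\qquad\text{where } Z_v=\sum_{v(o')=v}s_{o'}^{\,r}.$$
The price of a set $C$ of such slots is $\sum_{o\in C}q_o$. To *buy* $C$ is to add $1$ to the load of each of its slots.

**Lemma 4.3.** *Suppose that $Y$ purchases are made, each at a price of at most $\theta$.*

*(a) If a set $T$ contains at most $h_v$ slots of each $v$, then at most $r|T|+6\theta Y$ of the purchased sets meet $T$.*

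*(b) The highest prices ever attained by the slots of $v$ sum to at most $h_v(1+r\ln(1+Y))$.*

*Proof.* (a) Let $\Phi_v=\big(\sum_{v(o)=v}s_o^{r+1}\big)^{1/(r+1)}$. Its initial value $\Phi^0_v$ is at most $rM^{1/(r+1)}\le2r$. Hölder's inequality gives $Z_v\le2\Phi_v^r$. Since $s_o\ge r$, we also have $(s_o+1)^r\le e\,s_o^r$.

The function $\Phi_v$ is convex, so its increase during a purchase is bounded using its gradient after the purchase. Buying $C$ therefore increases $h_v\Phi_v$ by at most
$$h_v\sum_{o\in C,\ v(o)=v}\frac{(s_o+1)^r}{\Phi_v^r}\;\le\;2e\sum_{o\in C,\ v(o)=v}q_o ,$$
where all quantities are taken before the purchase. At the end, $\sum_vh_v(\Phi_v-\Phi_v^0)\le6\theta Y$. A slot $o$ of $v$ was bought $s_o-r\le r+(\Phi_v-\Phi_v^0)$ times. Summing over $T$ proves (a).

(b) Let $\delta_o(t)$ be the increase of $s_o^r$ in purchase $t$, and let $Z_v(t)$ be the value of $Z_v$ after that purchase. Since $Z_v$ never decreases, at all times
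$$\frac{q_o}{h_v}\le\frac{r^r}{Z_v(0)}+\sum_{t=1}^Y\frac{\delta_o(t)}{Z_v(t)}.$$
Summed over the slots of $v$, the right-hand side is
$$1+\sum_{t}\frac{Z_v(t)-Z_v(t-1)}{Z_v(t)}\le1+\ln\frac{Z_v(Y)}{Z_v(0)}\le1+r\ln(1+Y).\qquad\square$$

### 4.3 The Algorithm

Fix a rational $0<\varepsilon\le1$, and let $\theta=\varepsilon/24$ and $b=\lceil2r/\varepsilon\rceil$. A cover is *cheap* if its price is at most $\theta$.

There are two markets. The *evaluation market* limits wasted evaluations. The *opening market* limits the number of slots that may fire on the basis of wrong inputs. Each purchase is credited to a request, and credits are kept from one phase to the next. Ties are broken in a fixed way.

> **Algorithm 1.** For phases $\tau=1,2,\dots$:
>
> 1. While there is a held slot $x$ such that $\mathrm{In}^+(x)$ has a cheap cover in the opening market, buy the cover and credit it to $x$. Let $v=v(x)$, and let $j$ be the number of open slots of $v$. If $x$ now has $2^{\lfloor j/(4h_v)\rfloor}$ credits, open $x$ and recompute the timeline.
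> 2. If no slot is pending, return the final state of the timeline.
> 3. For each unevaluated slot $x$, with input $\xi$: while $(x,\xi)$ has fewer than $b$ credits and $\mathrm{In}(x)$ has a cheap cover in the evaluation market, buy the cover and credit it to $(x,\xi)$.
> 4. Evaluate in parallel all pairs that reached $b$ credits in Step 3. Add them to the table and recompute the timeline.

**Lemma 4.4.** *Algorithm 1 terminates with the result of the sequential run, and it performs at most $(1+\varepsilon)W$ evaluations.*

*Proof.* Each phase is finite. For the earliest pending slot, the empty set is a cover. Hence after Step 1 this slot is unevaluated, and it is evaluated in Step 4. It ceases to be pending by the end of the next Step 1, and earlier slots are unaffected. The algorithm therefore terminates. At termination the empty set covers all slots, so Lemma 4.2 shows that the result is correct.

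Let $T$ be the set of slots of bounded vertices that fire in the sequential run. Then $|T|\le\min(W,H)$. Call $(x,\xi)$ *genuine* if $x$ is active with input $\xi$ in the sequential run. Genuine pairs receive at most $bW$ credits in total. By Lemma 4.2, every cover credited to any other pair meets $T$.

By Lemma 4.3(a), the number $Y$ of purchases in the evaluation market satisfies $Y\le bW+rW+6\theta Y$. The number of evaluations is at most
$$\frac Yb\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,W\le(1+\varepsilon)W.\qquad\square$$

The doubling requirement in Step 1 turns a bound on the total number of purchases into a separate bound for each vertex.

**Lemma 4.5.** *The opening market has $O(rH)$ purchases. For each bounded vertex $v$, the number $J_v$ of its slots that are ever opened is $O(h_v\log(2rH))$.*

*Proof.* Let $Y'$ be the number of purchases. Put $i_v=\lfloor J_v/(4h_v)\rfloor$ and $X=\sum_vh_v2^{i_v}$, where the sum is over bounded vertices. The opened slots of $v$ received at least $4h_v(2^{i_v}-1)$ credits. Thus $Y'\ge4X-4H$.

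No slot of $v$ receives more than $2^{i_v}$ credits. With $T$ as in the previous proof, the slots of $T$ therefore receive at most $X$ credits. Every cover credited to a slot $x\notin T$ meets $T$: otherwise, by Lemma 4.2, the held slot $x$ would fire in the sequential run.

Lemma 4.3(a) now gives $Y'\le X+rH+Y'/4$, so $Y'\le2X+2rH$. Together with the lower bound on $Y'$, this gives $X\le(r+2)H$. Both claims follow. □

The next lemma converts the whole execution into a single walk.

**Lemma 4.6.** *The number of phases that reach Step 4 is at most $D(G,Kh)$, where $K=O(\varepsilon^{-1}\log^4(2MH/\varepsilon))$.*

*Proof.* Let $R$ be the number of these phases, and let $\mathcal T_\tau$ be the timeline after Step 1 of phase $\tau$. Let $q_o^*$ be the highest price that $o$ ever has in either market.

We construct a random path in the slot graph, working backwards. The state of the construction is a pair $(x,\tau)$ with $x$ pending in $\mathcal T_\tau$. We start with any such pair that has $\tau=R$, and we stop when $\tau=1$. Each step adds a path from some slot $y<x$ to $x$.

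[Case 1] *The slot $x$ is held in $\mathcal T_\tau$.* At the end of Step 1, the set $\mathrm{In}^+(x)$ had no cheap cover. Give the closed slots their prices as capacities, and give the open slots infinite capacity. By the max-flow min-cut theorem, there is a flow of value $\theta$ from the pending slots to $\mathrm{In}^+(x)$. We choose one of its paths as described below, extend it to $x$, and move to $(y,\tau)$, where $y$ is the first slot of the path.

[Case 2] *The slot $x$ is unevaluated in $\mathcal T_\tau$, and each slot of $\mathrm{In}(x)$ has the same effect in $\mathcal T_{\tau-1}$ as in $\mathcal T_\tau$.* Then $x$ was unevaluated with the same input in $\mathcal T_{\tau-1}$, and it was not evaluated in that phase. Hence at some moment of Step 3 of that phase, $\mathrm{In}(x)$ had no cheap cover. This gives a flow of value $\theta$ from the pending slots of $\mathcal T_{\tau-1}$ to $\mathrm{In}(x)$. We choose one of its paths, extend it to $x$, and move to $(y,\tau-1)$.

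[Case 3] *The slot $x$ is unevaluated in $\mathcal T_\tau$, and some slot of $\mathrm{In}(x)$ has different effects in the two timelines.* From that slot, go backwards through slots with different effects for as long as possible. The slot $y$ at which this ends has the same activity, input, and old value in both timelines, but different effects. The table and the set of open slots only grow, so $y$ is pending in $\mathcal T_{\tau-1}$. We move to $(y,\tau-1)$. Each slot added in this case fires in one of the two timelines, and so is open.

The current slot decreases in every step, so the construction reaches $\tau=1$. Each step that decreases $\tau$ enters $x$ from $\mathrm{In}(x)$, and thus along an edge of $G$. Replace each slot by its vertex, and merge consecutive equal vertices that are not joined by a self-loop. The result is a walk in $G$ of length at least $R$. It remains to choose the paths so that no bounded vertex is visited too often.

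*Choosing the paths.* The slot graph joins any two slots of the same vertex. We may therefore shorten the flow paths so that each has at most two slots of any vertex.

Regard the slots as elements of $[0,2^r)$. Classify a flow path that starts at $y$ by the smallest dyadic interval $I$ containing $y$ and $x$. There are at most $r$ classes, so one of them carries flow at least $\theta/r$. Choose a path from this class with probability proportional to its flow. A slot $o$ that is never opened lies on the chosen path with probability at most $rq_o^*/\theta$, and with probability $0$ if $o\notin I$.

This step moves from the upper half of $I$ to its lower half, so $I$ is never used again. Each slot lies in $r$ dyadic intervals of length at least two.

Fix a bounded vertex $v$, and let $X_i\le2$ be the number of never-opened slots of $v$ added in step $i$. For every outcome,
$$\sum_i\mathbb E[X_i\mid\text{past}]\le\frac{r^2}{\theta}\sum_{v(o)=v}q_o^*=:\mu_v .$$
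The two markets have at most $2bM$ and $O(rH)$ purchases. Lemma 4.3(b) therefore gives $\mu_v=O(h_v\,\varepsilon^{-1}r^3\log(2MH/\varepsilon))$.

By Lemma 3.2 and a union bound, there is an outcome in which $\sum_iX_i<2\mu_v+2\ln 2n$ for every bounded $v$. Its walk visits $v$ at most $1+J_v+2\mu_v+2\ln2n$ times. By Lemma 4.5, this is at most $Kh_v$. □

**Theorem 4.7.** *For every schedule of length $M$, every $(G,h)$-system, and every $p$, Algorithm 1 returns the result of the sequential run in at most*
$$(1+\varepsilon)W/p+D(G,Kh)$$
*rounds on $p$ processors, where $K=O(\varepsilon^{-1}\log^4(2MH/\varepsilon))$. Apart from the evaluations, it uses a number of elementary steps and lattice operations polynomial in $M$, $H$, and $1/\varepsilon$.*

*Proof.* A phase with $m$ evaluations takes $\lceil m/p\rceil$ rounds. Sum over the phases and apply Lemmas 4.4 and 4.6. A cheapest cover is a minimum vertex cut in the slot graph, and there are polynomially many phases and purchases. □

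## 5 Algorithms for Schedule Construction

This section constructs a schedule with $\log M=O(\log^2N)$, together with a certificate that §6 turns into a lower bound. If $G$ is acyclic, the schedule is a topological order, and $W=n$. We assume in this section that $G$ has a cycle.

### 5.1 Packing Probes

**Definition 5.1.** A *probe* consists of:

1. a root $z$ and a set $S\ni z$, all of whose vertices are reachable from $z$ within $S$;
2. a non-empty set $A$, each of whose vertices has a predecessor in $S$;
3. for each $a\in A$, a path $\rho_a$ from $a$ to $z$.

Its *gain* is $|A|$. Its *usage* of a vertex $v$ is
$$\lambda_v=[v\in S]+\frac{|\{a\in A\mid v\in\rho_a\}|}{|A|}\le2.\qquad\blacksquare$$

A probe describes a change that spreads through $S$ and might affect any vertex of $A$. Only one random vertex of $A$ reacts, and its reaction returns to the root.

Given vertex lengths $\ell_v\ge0$, let $\ell(S)=\sum_{v\in S}\ell_v$. Let $d(u,v)$ be the least value of $\ell$ on a path from $u$ to $v$, including both ends. We take $h_v\ell_v=0$ when $\ell_v=0$.

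We use the following result of Charikar et al. [9]. Given an $n$-vertex digraph with non-negative edge costs, a root, a set of terminals, and an integer $k$, one can find in time $n^{O(\log n)}$ an out-tree from the root that reaches $k$ terminals and costs $O(\log^3n)$ times the minimum. Only the scheduling time depends on this result, since exhaustive search could replace it.

**Lemma 5.2.** *In time $N^{O(\log N)}$ one can compute a number $B>0$, lengths $\ell$, and a multiset of probes with the following properties, where $\alpha=O(\log^3N)$ and $\gamma=O(\log N)$.*

- **P1.** *$\ell_v\ge B/H$ for bounded $v$, $\ell_v=0$ for all other $v$, and $\sum_vh_v\ell_v\le2B$.*
- **P2.** *If $z$, $S$, and $A$ satisfy conditions 1 and 2 of Definition 5.1, and $d(a,z)\le\Delta$ for all $a\in A$, then $|A|\le\alpha\,\ell(S)+\Delta$.*
- **P3.** *The probes have total gain at least $B/2$, and total usage at most $\gamma h_v$ at each $v$.*

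*Proof.* An *attempt* with target $B$ starts with $\ell_v=B/H$ at bounded vertices and $\ell_v=0$ elsewhere. It then repeats the following search.

For each root $z$, each finite value $\Delta$ of $d(\cdot,z)$, and each $1\le k\le n$, look for a set $S$ that satisfies condition 1 and has at least $k$ successors $a$ with $d(a,z)\le\Delta$. The algorithm of [9] minimizes $\ell(S)$ within a factor $\alpha$. To apply it, add a new root with an edge to $z$, and give each edge into $v$ the cost $\ell_v$. For each eligible $a$, add a terminal with zero-cost edges from the predecessors of $a$.

If some search returns a set with $\ell(S)+\Delta\le k$, take $k$ of its eligible successors as $A$, with shortest return paths. This is a probe with $\sum_v\lambda_v\ell_v\le|A|$, and we record it. If the recorded gain is now at least $B$, the attempt *succeeds*. Otherwise we multiply $\ell_v$ by $1+\lambda_v/(2h_v)$ for each bounded $v$, and continue.

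If no search returns such a set, the attempt *fails*. In that case P2 holds, as the search with $k=|A|$ and radius $\max_{a\in A}d(a,z)$ shows.

Each update increases $\sum_vh_v\ell_v$ by at most $|A|/2$. This sum therefore stays below $2B$, and P1 holds throughout. In particular, no length grows by more than a factor $2H$. Since $1+t\ge2^t$ on $[0,1]$, the total usage of $v$, including the last probe, is at most $2h_v\log2H+2\le\gamma h_v$.

Each set $S\cup\rho_a$ contains a cycle, so every probe has total usage at least $1$ on bounded vertices. An attempt thus records at most $\gamma H$ probes, and it fails if $B>n\gamma H$. The attempt with $B=1/2$ succeeds, because there $\ell(S)+\Delta\le1$ always holds.

Double $B$, starting from $1/2$, until an attempt fails. Return its target and its lengths, together with the probes of the preceding attempt. □

### 5.2 From Lengths to a Schedule

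The next lemma is the usual region-growing argument [19, 22], stated for vertex lengths. We write $h(R)=\sum_{v\in R}h_v$.

**Lemma 5.3.** *Let $R\subseteq V$ and $\Delta>0$. In polynomial time one can add to $R$ bounded vertices of total height at most $\beta B/\Delta$, where $\beta=O(\log^2N)$, so that $d(u,w)\le\Delta$ whenever $u$ and $w$ lie in the same non-trivial SCC of $G-R$. This includes the case $u=w$.*

*Proof.* Suppose that a non-trivial SCC $Q$ contains $u,w$ with $d(u,w)>\Delta$. Let $d_Q\ge d$ be the distance within $Q$. The sets $\{v\mid d_Q(u,v)\le\Delta/2\}$ and $\{v\mid d_Q(v,w)\le\Delta/2\}$ are disjoint. Assume that the first has at most $|Q|/2$ vertices; the other case is symmetric.

For $0\le t\le\Delta/2$, define
$$I_t=\{v\in Q\mid d_Q(u,v)\le t\},\qquad E_t=\{v\in Q\mid d_Q(u,v)-\ell_v\le t<d_Q(u,v)\}.$$
Every edge of $Q$ that leaves $I_t$ enters $E_t$, and $u\in I_t\cup E_t$. Since $Q$ is strongly connected, $E_t$ is non-empty. Its vertices have positive length, so they are bounded.

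Let $f(t)=B/n+\int_0^th(E_s)\,ds$. Then
$$B/n\le f(t)\le\sum_{v\in I_t\cup E_t}(h_v\ell_v+B/n)\le3B .$$
Integrating $f'/f$ shows that $h(E_t)\le2\ln(3n)f(t)/\Delta$ for some $t$. Add this $E_t$ to $R$, and charge $2\ln(3n)(h_v\ell_v+B/n)/\Delta$ to each $v\in I_t\cup E_t$.

Repeat while a violating pair remains. A charged vertex is either removed or has the size of its SCC at least halved. It is thus charged at most $1+\log n$ times, which gives the bound. □

Let $\Delta_i=2B/2^i$ and $k=\lceil\log2H\rceil+1$. Put $R_0=\emptyset$, and obtain $R_{i+1}$ from $R_i$ by applying Lemma 5.3 with $\Delta_{i+1}$.

A *level-$i$ cluster* is a non-trivial SCC of $G-R_i$. Distances between its vertices are at most $\Delta_i$; for $i=0$ this follows from P1. There is no level-$k$ cluster, since it would contain a bounded vertex $v$ with $d(v,v)\ge B/H>\Delta_k$.

The *heads* of a level-$i$ cluster $Q$ are the vertices of $Q\cap R_{i+1}$. Its *pieces* are the SCCs of $Q-R_{i+1}$. Each piece is either trivial or a level-$(i+1)$ cluster. We define words recursively:

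- The word of a trivial SCC is its vertex.
- A *pass* of $Q$ consists of the words of its pieces in topological order, followed by its heads.
- The word of $Q$ consists of $H+1$ passes.

The schedule $\sigma^*$ consists of the words of the SCCs of $G$ in topological order. Its length is at most $n(H+1)^k=N^{O(\log N)}$.

**Theorem 5.4.** *On every $(G,h)$-system, the sequential run of $\sigma^*$ ends in a stable state and has $W=O(n+B\log^4N)$ active slots.*

*Proof.* Call a vertex *dirty* at a point of the run if a slot for it at that point would be active. We prove two claims about each cluster $Q$, by induction from the innermost clusters outwards:

(i) After a pass of $Q$, each dirty vertex of $Q$ is a successor of a head of $Q$ that fired in that pass.

(ii) After the word of $Q$, no vertex of $Q$ is dirty.

No vertex of a piece is dirty after the word of that piece, and later pieces have no edges into it. A head can be dirty after its own slot only because it or a later head fired. This proves (i).

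The heads are bounded, so in one of the $H+1$ passes no head fires. By (i), no vertex of $Q$ is dirty after that pass, and the remaining passes are silent. This proves (ii). It follows that no vertex is dirty at the end of the run, so the final state is stable.

Now consider two consecutive active slots of a vertex $a$. Take the innermost occurrence of a cluster's word that contains both. They lie in different passes of this occurrence. The later slot is therefore the first active slot of $a$ in a pass that is not the first of its occurrence. Hence
$$W\le n+\sum_\pi|A_\pi|,$$
where $\pi$ ranges over these non-first passes, and $A_\pi$ is the set of vertices that have an active slot in $\pi$.

Let $\pi$ be such a pass of a level-$i$ cluster. Let $Z_\pi$ be the set of heads that fired in the preceding pass. Let $S_\pi$ consist of $Z_\pi$ and the vertices that fire in $\pi$. By (i), at the first active slot of a vertex in $\pi$, some predecessor lies in $Z_\pi$ or has already fired in $\pi$.

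Thus $S_\pi$ can be partitioned into out-trees rooted at the vertices of $Z_\pi$, and each vertex of $A_\pi$ has a predecessor in one of these trees. All these vertices lie in the cluster. Applying P2 to each tree gives
$$|A_\pi|\le\alpha\,\ell(S_\pi)+\Delta_i|Z_\pi| .$$

The passes of level $i$ are disjoint, and each firing contributes to at most two of their sets $S_\pi$. Summing over these passes gives $\sum\ell(S_\pi)\le4B$ and
$$\sum|Z_\pi|\le h(R_{i+1}\setminus R_i)\le2\beta B/\Delta_i .$$
Summing over all levels gives $W\le n+k(4\alpha+2\beta)B$. □

## 6 Optimality on Every Graph

This section proves lower bounds that match both terms of Theorem 4.7 for the schedule $\sigma^*$. The hard systems pass secret tokens through the graph.

### 6.1 Lower Bounds

**Definition 6.1.** A *relay* has tokens $t_0,\dots,t_m$, a start vertex $a_0$, and non-empty *search sets* $A_1,\dots,A_m$. For $i\ge1$, the vertex $a_i$ is chosen uniformly and independently from $A_i$.

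Token $t_i$ has a *carrier* $C_i\ni a_i$, which depends only on $a_i$. All vertices of $C_i$ are reachable from $a_i$ within $C_i$. For $i<m$, each vertex of $A_{i+1}$ has a predecessor in $C_i$.

A family of independent relays *fits* a height function $h'$ if, with probability at least $19/20$, each $v$ lies in fewer than $h'_v$ carriers. ■

**Lemma 6.2.** *Suppose that a family of relays fits $h'$, and that search sets of different relays are disjoint. Let $T=\mathrm{OPT}_p(G,h')$. Then:*

*(a) $T$ is at least the number of tokens of any one relay.*

*(b) $pT$ is at least the number of distinct start vertices.*

*(c) $pT\ge\Sigma/10$, where $\Sigma$ is the sum of the sizes of all search sets.*

*Proof.* Let $\Lambda$ be the number of tokens. Give the tokens distinct random names from a large finite set $\Omega$. The lattice consists of $\top$ and the subsets of $\Omega$ with at most $\Lambda$ elements. At a vertex with finite $h'_v$, the widening returns the join if it is a set of fewer than $h'_v$ elements, and returns $\top$ otherwise. This enforces the heights.

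The function $F_v$ returns $\top$ if any argument is $\top$. Otherwise it returns the set of tokens $t_i$ for which one of the following holds:

- $i=0$ and $v=a_0$;
- $i\ge1$, $v=a_i$, and an argument contains $t_{i-1}$;
- $v\in C_i$, and an argument contains $t_i$.

These functions are monotone. In the least fixpoint, $t_i$ is present exactly on $C_i$. If each $v$ lies in fewer than $h'_v$ carriers, widening never produces $\top$, and an admissible solver must find this fixpoint.

Run an optimal solver against a *filtered* oracle, which first deletes from its arguments all names not returned in an earlier round. Given the history, the name of a token that has not been returned is uniform among the unused names. So the probability that such a name appears in an argument or in the output tends to $0$ as $|\Omega|$ grows. Unless this happens, the filtered and the real executions coincide.

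Since $2/3-1/20>5/9$, for large $\Omega$ the filtered execution returns all tokens within $T$ rounds with probability greater than $5/9$. A filtered round returns at most one new token of each relay, and $t_i$ is first returned at $a_i$. This proves (a) and (b).

For (c), order the evaluations within each round. A *test* for $t_i$ is an evaluation at a vertex of $A_i$ whose filtered arguments contain $t_{i-1}$ and are all different from $\top$. Let $X_i$ be the number of distinct vertices tested up to and including $a_i$. If $a_i$ is never tested, put $X_i=|A_i|$.

Fix all randomness other than $a_i$. Until $a_i$ is tested, the execution coincides with the one in which $t_i$ is never produced. That execution does not depend on $a_i$. Hence $\mathbb EX_i\ge|A_i|/2$. Markov's inequality, applied to $\Sigma-\sum X_i$ over all relays, gives $\Pr[\sum X_i\le\Sigma/10]\le5/9$.

When all tokens are returned, the tests counted by different $X_i$ are different evaluations. Within a relay they occur in different rounds, and for different relays they occur at different vertices. In that event, $\sum X_i\le pT$. This proves (c). □

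**Corollary 6.3.** *If $h'\ge2$, then $\mathrm{OPT}_p(G,h')\ge\max\big(D(G,h'-1),\ n/p\big)$ for every $p$.*

*Proof.* A walk $v_0,v_1,\dots$ gives a relay with $A_i=C_i=\{v_i\}$. For the second bound, place a relay with a single token at each vertex. □

To use the probes of Lemma 5.2, we must prevent a solver from serving many probes with one evaluation. Probes whose sets $A$ overlap heavily should therefore belong to the same relay. The next proof shows that a few random links achieve this without overusing any vertex.

**Theorem 6.4.** *There is a constant $c$ with the following property. Let $G$ have a cycle, let $B$ be as in Lemma 5.2, and let $\kappa>0$. If $h'_v\ge c(\kappa h_v+\log N)$ for all $v$, then $\mathrm{OPT}_1(G,h')=\Omega(\kappa B/\log^2N)$.*

*Proof.* Write $g_v=\kappa h_v+\log N$.

[Equal gains] By P3, there are a power of two $s$ and $m_0$ probes with gains in $[s,2s)$ such that $m_0s=\Omega(B/\log N)$. Shrink each of their sets $A$ to $s$ elements. This at most doubles the usage.

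Sample $m=\lceil\kappa m_0/\gamma\rceil$ of these probes with replacement. The expected usage of $v$ is at most $2\kappa h_v+2$. By Lemma 3.2, we can fix a sample with usage $O(g_v)$ at every $v$. Denote its probes by $(z_i,S_i,A_i,\rho_{i,\cdot})$ for $1\le i\le m$. We have $ms=\Omega(\kappa B/\log^2N)$.

[Links] Let $k_a$ be the number of indices $i$ with $a\in A_i$. A random *link* $(i,a,j)$ is drawn by choosing $i$ uniformly, then $a$ uniformly in $A_i$, and then $j$ uniformly among the indices with $a\in A_j$. Its probability is $1/(msk_a)$, which is symmetric in $i$ and $j$.

The *support* of the link is $S_i\cup S_j\cup\rho_{i,a}\cup\rho_{j,a}$. It contains walks from $z_i$ to $z_j$ and from $z_j$ to $z_i$. It contains a given vertex $v$ with probability $O(g_v/m)$.

Draw $2m$ independent links, viewed as undirected edges on the indices. Call the connected components *groups*. Let $\varphi_t$ be the probability that a fresh link joins two different groups after $t$ links have been drawn. This sequence never increases, and there are fewer than $m$ merges. Thus
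$$2m\,\mathbb E\varphi_{2m}\le\sum_{t<2m}\mathbb E\varphi_t\le m .$$
So $\varphi_{2m}\le3/4$ with probability at least $1/3$. By Lemma 3.2, we can fix such an outcome in which each $v$ lies in $O(g_v)$ supports.

[Disjoint search sets] Let $k_{a,\Gamma}$ be the number of indices $i$ in group $\Gamma$ with $a\in A_i$. Then
$$\frac14\le1-\varphi_{2m}=\sum_{a:\,k_a>0}\ \sum_\Gamma\frac{k_{a,\Gamma}^2}{msk_a}\le\frac1{ms}\sum_a\max_\Gamma k_{a,\Gamma}.$$
Assign each $a$ to a group that attains the maximum. Let $A_i'$ consist of the vertices of $A_i$ that are assigned to the group of $i$. Then $\sum_i|A_i'|\ge ms/4$. Retain the probes with $|A_i'|\ge s/8$. Their sets $A_i'$ have total size at least $ms/8$.

[Relays] In each group, walk around a spanning tree of links, using each link at most twice. List the retained probes in the order of their first visit. Their sets $A_i'$ are the search sets of one relay.

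This relay starts at the root of the first listed probe, and its first carrier is that probe's set $S$. Suppose that the listed probe $i$ is followed by $j$, and that $a\in A_i'$ is chosen. The corresponding carrier consists of $\rho_{i,a}$, the walk from $z_i$ to $z_j$ through the supports of the links on the tour, and $S_j$. For the last listed probe, the carrier is $\{a\}$.

A vertex $v$ lies in $O(g_v)$ of the sets $S_j$ and of the connecting walks. Since $|A'_i|\ge s/8$, it lies in $O(g_v)$ of the chosen return paths in expectation. By Lemma 3.2, the family fits $h'$ if $c$ is large enough. Lemma 6.2(c) gives $\mathrm{OPT}_1(G,h')\ge ms/80$. □

### 6.2 The Main Theorem

Our solver runs Algorithm 1 on $\sigma^*$ with $\varepsilon=1$. Let $T_p(G,h)$ be its worst-case number of rounds on $p$ processors.

**Theorem 6.5.** *For every graph $G$ and height function $h$, the solver returns a stable state on every $(G,h)$-system, and this state does not depend on $p$. There is an integer $K=O(\log^8N)$ such that, for every $p$,*
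$$T_p(G,h)=O\!\left(\frac{\mathrm{OPT}_1(G,Kh)}p+\mathrm{OPT}_\infty(G,Kh)\right)=O\big(\mathrm{OPT}_p(G,Kh)\big).$$
*The implied constants are absolute. Apart from evaluations, the solver uses $N^{O(\log N)}$ elementary steps and lattice operations.*

*Proof.* By Theorems 4.7 and 5.4, the solver returns the stable state computed by $\sigma^*$. Since $M=N^{O(\log N)}$, it takes at most $2W/p+D(G,K_0h)$ rounds, where $K_0=O(\log^8N)$.

Choose $K\ge\max\big(K_0+1,\ c(\log^6N+\log N)\big)$. Corollary 6.3 gives $D(G,K_0h)\le\mathrm{OPT}_\infty(G,Kh)$ and $n\le\mathrm{OPT}_1(G,Kh)$. If $G$ has a cycle, Theorem 6.4 with $\kappa=\log^6N$ gives $B\log^4N=O(\mathrm{OPT}_1(G,Kh))$. Hence $W=O(\mathrm{OPT}_1(G,Kh))$ in all cases.

The bound on the remaining steps follows from Lemmas 5.2 and 5.3 and Theorem 4.7. □

### 6.3 Keeping the Same Heights

When the heights are not too small, a walk with many repetitions can be thinned without losing much of its length.

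**Lemma 6.6.** *Let $K\ge1$ and $\Lambda=D(G,Kh)$. Let $b\ge2$ and $L\ge1$ be integers with $b^L\ge\Lambda$, and put $\eta=\ln(2n(8K)^L)$. If every height is at least $16K\eta Lb$, then $\Lambda\le2(8K)^L\,D(G,h-1)$.*

*Proof.* Take a walk that attains $\Lambda$. Split it recursively into at most $b$ consecutive segments, for $L$ levels, so that the segments of the last level are single visits. *Keep* each segment of levels $1,\dots,L$ independently with probability $1/(8K)$.

In each outermost segment that is not kept, erase cycles until a simple path with the same ends remains. The result is a walk of expected length at least $\Lambda(8K)^{-L}$.

Fix a bounded vertex $v$. Call a segment *heavy* if it visits $v$ more than $h_v/(8\eta)$ times, and *light* otherwise. If the whole walk is light, then $v$ already has fewer than $h_v$ visits, so assume that it is heavy. Single visits are light, and each level has at most $8K\eta$ heavy segments. The heavy segments therefore have at most $8K\eta Lb\le h_v/2$ children in total.

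Every remaining visit to $v$ lies in a child of a heavy segment that is either not kept, or kept and light. Children of the first kind contribute at most one visit each. The light children of heavy segments are disjoint, and the kept ones contain at most $h_v/8$ visits in expectation. By Lemma 3.2, they contain fewer than $3h_v/8$ visits, except with probability $e^{-\eta}$.

Thus every bounded $v$ has fewer than $h_v$ visits, except with probability $ne^{-\eta}=(8K)^{-L}/2$. The length never exceeds $\Lambda$, so some such outcome has length at least $\Lambda(8K)^{-L}/2$. □

**Theorem 6.7.** *There is a constant $c'$ such that, if the least finite height satisfies $h_{\min}\ge c'\log^{22}N$, then for every $p$,*
$$T_p(G,h)\le(\log N)^{O(\log N/\log h_{\min})}\cdot\mathrm{OPT}_p(G,h).$$
*In particular, the factor is $(\log N)^{O(1/\delta)}$ when $h_{\min}\ge N^\delta$ for a fixed $\delta>0$. It is $N^{o(1)}$ when $h_{\min}=(\log N)^{\omega(1)}$.*

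*Proof.* Theorem 6.4 applies with $h'=h$ and $\kappa=1/(2c)$. Together with Theorem 5.4 and Corollary 6.3, it gives $W/p=O(\log^6N)\cdot\mathrm{OPT}_p(G,h)$.

Apply Lemma 6.6 with $K=K_0$, $b=\lceil\sqrt{h_{\min}}\,\rceil$, and $L=O(\log N/\log h_{\min})$. Its hypothesis holds because $K_0\eta L=O(\log^{11}N)$. By Corollary 6.3, $D(G,K_0h)\le2(8K_0)^L\,\mathrm{OPT}_p(G,h)$. □

## 7 Connection to Weak Partial Order

Theorem 6.5 chooses its own schedule. With widening, its result may differ from that of a given WTO. Theorem 4.7 applies when that particular result must be preserved.

**Corollary 7.1.** *Consider a $(G,h)$-system and a WTO of nesting depth $d\ge1$ whose heads are bounded. Suppose that Bourdoncle's recursive strategy, with updates as in §3, makes $W_0$ evaluations, including its stabilization tests. Then its result can be computed on $p$ processors in $(1+\varepsilon)W_0/p+D(G,Kh)$ rounds, where $K=O(\varepsilon^{-1}d^4\log^4(N/\varepsilon))$. For fixed $d$, the scheduling time is polynomial in $N$ and $1/\varepsilon$.*

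*Proof.* Unroll the WTO by repeating each component $H+2$ times. This gives a schedule with $M\le n(H+2)^d$.

By induction on the nesting, the only vertex of a component that can be dirty after a repetition is its head. The head is silent in some repetition after the first. At the first such repetition the recursive strategy leaves the component, and all remaining slots of this occurrence of the component are inactive.

The schedule therefore has the same result as the recursive strategy, and $W\le W_0$. Apply Theorem 4.7. □

The loop in §2 shows that this can be polynomially faster than the WPO algorithm of [17], already for $d=1$. The next theorem shows that choosing a better WPO does not always close the gap.

**Theorem 7.2.** *Let $G$ be the complete digraph with self-loops on $n$ vertices. Let all heights equal $h_0$, where $c''\log n\le h_0\le n$ for a sufficiently large constant $c''$. For every WPO of $G$, the algorithm of [17] takes $\Omega(n^2h_0)$ rounds in the worst case, on any number of processors. In contrast, $T_n(G,h)=O(nh_0\log^8n)$.*

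*Proof.* By condition W5 of [17], any two vertices of $G$ are comparable in the WPO. By condition H5, each exit is then comparable with every other element. The WPO is thus a total order, and the algorithm makes one evaluation at a time.

Take a relay with $\lfloor nh_0/4\rfloor$ search sets, all equal to $V$, and with carriers $\{a_i\}$. By Lemma 3.2, it fits $h$. Lemma 6.2(c) then gives $\mathrm{OPT}_1(G,h)=\Omega(n^2h_0)$.

Every schedule has $W\le n+n^2h_0$, and $D(G,K_0h)\le K_0nh_0$. The upper bound follows from Theorem 4.7. □

## 8 Related Work

The closest work is that of Kim, Venet, and Thakur [17], which builds on Bourdoncle [7]. They prove that their WPO has no superfluous scheduling constraints among the WPOs with the same stabilization constraints. Their later work optimizes memory use for a fixed iteration order [18]. Our lower bounds apply to all black-box solvers. The passes of §5 combine Bourdoncle's iterative strategy, which sweeps a whole component, with his recursive one.

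Monniaux [21] parallelizes the Astrée analyzer at dispatch points. Van Es et al. [24] give a parallel worklist algorithm for modular analyses, and Shi and Zhang [23] pipeline bottom-up analyses. Garg and Garg [12] prove convergence of parallel fixpoint iteration under weak synchronization, and leave time bounds for future work.

Lower bounds for restricted iteration orders go back to node listings [20]. Frisk et al. [11] prove tight bounds for iterative and relaxation algorithms over stable semirings. Those bounds are worst-case over graphs, whereas ours hold for each graph separately. The latter kind of guarantee is known as universal optimality [14].

Executing on assumptions and rolling back is the principle of Jefferson's Time Warp [15], and the timeline of §4 is an execution of this kind. Alistarh, Koval, and Nadiradze [1] bound the wasted work of particular algorithms under relaxed schedulers. Anderson et al. [2] give work and span bounds for parallel change propagation. To our knowledge, the pricing of cuts in §4 and the conversion of the dual flows into a lower-bound walk are new.

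Several of our tools are borrowed. Norm potentials come from online load balancing [3]. Multiplicative lengths for packing come from [4, 13]. Lemma 5.3 is region growing [19, 22], and hierarchies of this kind are related to directed low-diameter decompositions [5, 6]. The analysis of random links resembles the sampling lemma of Karger, Klein, and Tarjan [16]. The passage from phases to $p$ processors is due to Brent [8].

## 9 Conclusion

We showed that any fixed iteration schedule can be executed in parallel with the same result and at most $1+\varepsilon$ times its evaluations, in a number of phases bounded by a longest walk with limited repetitions. With a suitable schedule, this gives one deterministic solver for each dependency graph that is near-optimal for every number of processors. The guarantee counts black-box evaluations, and it compares against solvers that face polylogarithmically larger heights. When the finite heights are at least a fixed power of $N$, the comparison holds for the same heights, with a polylogarithmic loss in time.

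Three questions remain open. Can the heights be kept unchanged when they are small? Can the dependence on nesting depth in Corollary 7.1 be removed? Can Theorem 6.5 be achieved with polynomial scheduling time?
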